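# An Elementary Proof of the Finsler Contraction Criteria for Strongly Complete SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koo, Lee, and Shim gave differential conditions for $L^p$-contraction ($1\le p<\infty$) and almost sure contraction of a strongly complete Itô equation in a time-dependent Finsler distance. Under regularity hypotheses on the coefficients and the Finsler structure, the conditions are sufficient, and they are necessary when the Finsler structure is convex. Their proof rests on the theory of stochastic flows of diffeomorphisms. This paper proves both theorems in full without differentiating a solution with respect to its initial condition. The proof applies Itô's formula to the chord between two trajectories. Summing over the chords of a polygon gives sufficiency, and testing one rescaled chord against a cutoff function gives necessity. The Hölder condition on the Jacobians of the coefficients is also relaxed to local equicontinuity.

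## 1 Introduction

Contraction theory deduces that trajectories approach one another from a pointwise inequality for the linearized dynamics [1]. The inequality can be posed for Finsler distances, which include Riemannian and norm-induced ones [2].

For trajectories of a stochastic differential equation (SDE) that share their noise, two recent works follow this pattern. Koo, Lee, and Shim [3, Thms. 4 and 6] treat strongly complete SDEs with regular coefficients, and Finsler structures that are twice differentiable away from the zero section. They give sufficient conditions for $L^p$- and almost sure contraction, and prove them necessary for convex Finsler structures. Their argument uses Kunita's theorem that the solutions form a flow of $C^1$-diffeomorphisms [4]. For necessity, it also uses a theorem of Busemann and Mayer [5] and an exit-time estimate based on the Burkholder–Davis–Gundy inequality. Wu [6] works with mean-square derivatives instead. He obtains related sufficient conditions for $p\in[1,2]$ with globally Lipschitz coefficients, and for $p=2$ on complete Riemannian manifolds. Both approaches begin by constructing the derivative of the solution with respect to its initial condition.

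The present paper proves the two theorems of [3] without this derivative. We work with the *chord* $(x_1,x_2-x_1)$ between two trajectories, whose equation is obtained by subtraction. For short chords, its generator is close to the operator in the differential condition. We therefore take limits of the deterministic coefficients only, and never need the difference quotients of the solutions to converge. The stochastic calculus in the proofs consists of Itô's formula and pathwise uniqueness. Jensen's inequality replaces the Busemann–Mayer theorem, and a cutoff function replaces the exit-time estimate.

The ingredients have precedents. Lyapunov functions of two trajectories are classical; see Cox, Hutzenthaler, and Jentzen [7] and the references there. Monmarché [8] uses pairs of trajectories to characterize almost sure contraction for additive noise and constant metrics. Adding estimates for neighboring pairs along a path is the path coupling method of Bubley and Dyer [9], also used by Ollivier [10]. The cutoff argument adapts the usual proof of the positive maximum principle for Markov generators. Our contribution is to combine and localize these ideas so that they give the theorems of [3], which assume neither global bounds on the coefficients nor completeness of the distance.

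Section 2 fixes the setting and proves a deterministic lemma on short chords. Sections 3 and 4 treat $L^p$- and almost sure contraction. Section 5 compares the proof with the original one and shows that strong completeness cannot be omitted. Section 6 concludes.

*Notation:* The filtration satisfies the usual conditions. We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^n$, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Points of $\mathbb R^n\times\mathbb R^n$ are written $z=(x,v)$.

## 2 Problem Setup

### 2.1 System and Trajectories

Consider the Itô equation

$$dx=f(t,x)\,dt+\sum_{j=1}^m\sigma_j(t,x)\,dW^j_t \tag{1}$$

on $\mathbb R^n$ with Borel coefficients. Let $\phi_{t_0,t}(\xi)$ be the solution that starts from $\xi$ at time $t_0$, and write $x_i(t)=\phi_{t_0,t}(\xi_i)$ for $i=1,2$.

As in [3], the standing assumption is that (1) is *strongly complete*: for each $t_0$, the solutions are global and have a version that is jointly continuous in $(t,\xi)$. This is the notion of Li and Scheutzow [11, Secs. 1 and 2.1], to which [3] refers. It says that the maximal flow, which is by definition continuous up to explosion, almost surely explodes from no initial point. We work with this version.

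**Hypothesis 1.** For each $g\in\{f,\sigma_1,\dots,\sigma_m\}$, each compact interval $J$, and each $R>0$:

- (a) $g$ is differentiable in $x$, and $g$ and $\partial_xg$ are bounded on $J\times B_R$;
- (b) the maps $\partial_xg(t,\cdot)$, $t\in J$, are uniformly equicontinuous on $B_R$;
- (c) $g(\cdot,x)$ is right-continuous for each $x$.

Hypothesis 1 of [3] implies these conditions. There, $g$ is càdlàg in $t$ and differentiable in $x$, and $g$ and $\partial_xg$ are respectively locally Lipschitz and locally Hölder in $x$, locally uniformly in $t$.

For $\varepsilon\in[0,1]$, lift each coefficient $g$ to $\mathbb R^{2n}$ by

$$g^\varepsilon(t,x,v)=\Big(g(t,x),\ \int_0^1\partial_xg(t,x+r\varepsilon v)\,v\,dr\Big),$$

and define

$$\mathscr L_\varepsilon\psi=\partial_t\psi+(\partial_z\psi)f^\varepsilon+\frac12\sum_{j=1}^m(\sigma_j^\varepsilon)^\top(\partial_z^2\psi)\,\sigma_j^\varepsilon .$$

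For $\varepsilon>0$, the second component of $g^\varepsilon$ is $(g(t,x+\varepsilon v)-g(t,x))/\varepsilon$. Subtracting two copies of (1) thus shows that the rescaled chord

$$z^\varepsilon=\big(x_1,\ (x_2-x_1)/\varepsilon\big) \tag{2}$$

solves the SDE with coefficients $f^\varepsilon,\sigma_j^\varepsilon$, whose generator is $\mathscr L_\varepsilon$. For $\varepsilon=0$, the second component is $(\partial_xg)v$, and $\mathscr L_0$ is the operator called $\mathscr L$ in [3]. Hypothesis 1(a) and (b) give the following property.

**(P)** On each compact set of $(t,z)$, the fields $g^\varepsilon$ are bounded uniformly in $\varepsilon$, and $g^\varepsilon\to g^0$ uniformly as $\varepsilon\downarrow0$.

### 2.2 Finsler Distance

A *Finsler structure* is a family of continuous functions $F_t(x,v)$ that are positive for $v\ne0$ and satisfy $F_t(x,av)=aF_t(x,v)$ for $a\ge0$. Length and distance are defined by

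$$\ell_t(\gamma)=\int_0^1F_t(\gamma(r),\dot\gamma(r))\,dr,\qquad \mathsf d_t(x,x')=\inf_{\gamma\in\Gamma(x,x')}\ell_t(\gamma).$$

Here $\Gamma(x,x')$ consists of the regular piecewise $C^1$ curves $\gamma:[0,1]\to\mathbb R^n$ from $x$ to $x'$. The distance need not be symmetric or complete.

**Hypothesis 2.** The derivatives $\partial_tF$, $\partial_zF$, and $\partial_z^2F$ exist and are continuous in $(t,z)$ on $\{v\ne0\}$.

**Hypothesis 3.** Each function $F_t(x,\cdot)$ is convex.

These two hypotheses are the same as in [3]. Under Hypothesis 2, $F$ is jointly continuous on $\{v\neq0\}$. By homogeneity, for each compact interval $J$ and each $R>0$ there are $c_2\ge c_1>0$ with

$$c_1|v|\le F_t(x,v)\le c_2|v|\qquad(t\in J,\ x\in B_R). \tag{3}$$

Together with the triangle inequality, this shows that each $\mathsf d_t$ is continuous.

### 2.3 Short Chords

Both directions of the proof use the following deterministic lemma. Parts (b) and (c) are an elementary form of the approximation $\mathsf d_t(x,x+v)\approx F_t(x,v)$ of [5].

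**Lemma 1.** *Assume Hypotheses 1(a), 1(b), and 2. Let $V=F^p$ with $p\ge1$, let $J$ be a compact interval, and let $R,\eta>0$. There is $\delta>0$ such that, whenever $t\in J$, $x\in B_R$, and $0<|v|\le\delta$:*

- *(a) $\mathscr L_1V\le\mathscr L_0V+\eta V$ at $(t,x,v)$;*
- *(b) the segment from $x$ to $x+v$ has $\ell_t$-length at most $e^\eta F_t(x,v)$;*
- *(c) if Hypothesis 3 holds, then $F_t(x,v)\le e^\eta\,\mathsf d_t(x,x+v)$.*

*Proof.* (a) Write $v=\varepsilon u$ with $|u|=1$ and $\varepsilon\le1$. Since $V$ is homogeneous of degree $p$ in $v$,

$$\frac{\mathscr L_1V-\mathscr L_0V}{V}(t,x,\varepsilon u)=\frac{\mathscr L_\varepsilon V-\mathscr L_0V}{V}(t,x,u).$$

By (P), the right-hand side tends to $0$ as $\varepsilon\downarrow0$, uniformly on the compact set $J\times B_R\times\{|u|=1\}$.

(b) By homogeneity and the uniform continuity of $\ln F$ on $J\times B_{R+1}\times\{|u|=1\}$, there is $\rho\in(0,1]$ with

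$$e^{-\eta}F_t(x,w)\le F_t(y,w)\le e^\eta F_t(x,w) \tag{4}$$

for $t\in J$, $x\in B_R$, $|y-x|\le\rho$, and all $w$. Take $\delta\le\rho$ and integrate along the segment.

(c) Take also $\delta\le c_1\rho/c_2$. Given $\gamma\in\Gamma(x,x+v)$, let $b$ be the first $r$ with $|\gamma(r)-x|=\rho$, or $b=1$ if there is none. By (4), Jensen's inequality, and homogeneity,

$$e^\eta\ell_t(\gamma)\ge\int_0^bF_t(x,\dot\gamma(r))\,dr\ge F_t(x,\gamma(b)-x).$$

Either $\gamma(b)-x=v$, or the last term is at least $c_1\rho\ge F_t(x,v)$ by (3). ∎

## 3 $L^p$-Contraction

### 3.1 Differential Characterization

**Definition 1** ([3]). System (1) is *$L^p$-contracting* in $\mathsf d_t$ with rate $\lambda$ if, for all $t\ge t_0$ and $\xi_1,\xi_2\in\mathbb R^n$,

$$\|\mathsf d_t(x_1(t),x_2(t))\|_{L^p}\le e^{-\lambda(t-t_0)}\,\mathsf d_{t_0}(\xi_1,\xi_2).$$

In our notation, condition (11) of [3] reads

$$\mathscr L_0F^p\le-p\lambda F^p\quad\text{for all }(t,x,v)\text{ with }v\ne0. \tag{5}$$

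**Theorem 2** (cf. [3, Thm. 4]). *Let (1) be strongly complete, and assume Hypotheses 1 and 2. Let $p\in[1,\infty)$ and $\lambda>0$.*

- *(a) Condition (5) implies that (1) is $L^p$-contracting in $\mathsf d_t$ with rate $\lambda$.*
- *(b) Under Hypothesis 3, the converse holds.*

Two remarks precede the proof.

(i) Part (a) will not use Hypothesis 1(c), so the refinement in [3, Sec. 3.2, item (vii)] is covered too. Part (b) will use global existence of solutions, but not their continuity in $\xi$.

(ii) Replacing $F_t$ by $e^{\lambda t}F_t$ preserves Hypotheses 2 and 3 and multiplies $\mathsf d_t$ by $e^{\lambda t}$. It turns both (5) and Definition 1 into their versions with $\lambda=0$. It is therefore enough to treat that case.

### 3.2 Proof of Theorem 2

Let $\lambda=0$ and $V=F^p$, so that (5) becomes $\mathscr L_0V\le0$.

#### Sufficiency

Fix $J=[t_0,T]$ and $R,\eta>0$, and take $\delta$ from Lemma 1.

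*Step 1: One chord.* Let $z=(x,v)$ be the chord between any two trajectories, that is, (2) with $\varepsilon=1$. Let $G$ be the event that $|x(t)|\le R$ and $|v(t)|\le\delta$ for all $t\in J$. We claim that

$$\mathbb E\big[1_G\,V(T,z(T))\big]\le e^{\eta(T-t_0)}\,V(t_0,z(t_0)). \tag{6}$$

For $\kappa>0$, let $\tau$ be the minimum of $T$ and the exit time of $z$ from the compact set $\{|x|\le R,\ \kappa\le|v|\le\delta\}$. On this set, $\mathscr L_1(e^{-\eta t}V)\le0$ for $t\in J$ by Lemma 1(a). The integrands in Itô's formula are bounded before $\tau$, so

$$\mathbb E\big[e^{-\eta\tau}V(\tau,z(\tau))\big]\le e^{-\eta t_0}V(t_0,z(t_0)).$$

Since $V\ge0$, this proves (6) with $G$ replaced by $G\cap\{\min_J|v|\ge\kappa\}$, on which $\tau=T$. Let $\kappa\downarrow0$. On the remaining paths of $G$ the two trajectories meet, so $v(T)=0$ by pathwise uniqueness (Lemma 4 in the Appendix). These paths contribute nothing, and (6) follows.

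*Step 2: A polygon.* Fix $\gamma\in\Gamma(\xi_1,\xi_2)$, and define the event

$$A_R=\{\phi_{t_0,t}(\gamma(r))\in B_R\ \text{ for all }(t,r)\in J\times[0,1]\}.$$

For $N\in\mathbb N$, put $y_k(t)=\phi_{t_0,t}(\gamma(k/N))$. For $0\le k<N$, let $z_k=(y_k,y_{k+1}-y_k)$, and let $G_k$ be the event of Step 1 for this chord.

By strong completeness, $(t,r)\mapsto\phi_{t_0,t}(\gamma(r))$ is almost surely uniformly continuous on $J\times[0,1]$. Hence, for almost every outcome in $A_R$, all the events $G_k$ occur once $N$ is large. The polygon with vertices $y_k(T)$ joins $x_1(T)$ to $x_2(T)$. Discarding its edges of length zero and applying Lemma 1(b) to the others, we get

$$1_{A_R}\,\mathsf d_T(x_1(T),x_2(T))\le e^\eta\liminf_{N\to\infty}\sum_{k=0}^{N-1}1_{G_k}F_T(z_k(T)).$$

Fatou's lemma, Minkowski's inequality, and (6) now give

$$\big\|1_{A_R}\,\mathsf d_T(x_1(T),x_2(T))\big\|_{L^p}\le e^{\eta+\eta(T-t_0)/p}\liminf_{N\to\infty}\sum_{k=0}^{N-1}F_{t_0}(z_k(t_0)).$$

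With $r_N=\lfloor Nr\rfloor/N$, the last sum equals

$$\int_0^1F_{t_0}\Big(\gamma(r_N),\,N\big[\gamma(r_N+\tfrac1N)-\gamma(r_N)\big]\Big)\,dr,$$

which tends to $\ell_{t_0}(\gamma)$ by bounded convergence. The event $A_R$ does not depend on $\eta$, so letting $\eta\downarrow0$ yields

$$\big\|1_{A_R}\,\mathsf d_T(x_1(T),x_2(T))\big\|_{L^p}\le\ell_{t_0}(\gamma). \tag{7}$$

A continuous function on $J\times[0,1]$ is bounded, so $1_{A_R}\uparrow1$ almost surely as $R\to\infty$. Monotone convergence and the infimum over $\gamma$ prove (a). ∎

#### Necessity

Fix $t_0$ and $z_*=(\xi,\zeta)$ with $\zeta\ne0$, and put $J=[t_0,t_0+1]$. For $\varepsilon\in(0,1]$, start $x_1$ at $\xi$ and $x_2$ at $\xi+\varepsilon\zeta$. The process $z^\varepsilon$ in (2) then starts at $z_*$.

Let $\chi:\mathbb R^{2n}\to[0,1]$ be smooth, equal to $1$ near $z_*$, and compactly supported in $\{v\ne0\}$. Choose $R$ with $\operatorname{supp}\chi\subseteq B_R\times B_R$.

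*Step 1: A consequence of contraction.* Let $T\in J$ and $\eta>0$, take $\delta$ from Lemma 1, and let $\varepsilon\le\delta/R$. Whenever $\chi(z^\varepsilon(T))\ne0$, we have $|x_1(T)|\le R$ and $0<|x_2(T)-x_1(T)|\le\delta$. Applying Lemma 1(c), contraction, and Lemma 1(b) in turn gives

$$\begin{aligned}
\mathbb E\big[(\chi V)(T,z^\varepsilon(T))\big]
&\le e^{p\eta}\varepsilon^{-p}\,\mathbb E\big[\mathsf d_T^p(x_1(T),x_2(T))\big]\\
&\le e^{p\eta}\varepsilon^{-p}\,\mathsf d_{t_0}^p(\xi,\xi+\varepsilon\zeta)\le e^{2p\eta}\,V(t_0,z_*).
\end{aligned}$$

Therefore, for every $T\in J$,

$$\limsup_{\varepsilon\downarrow0}\ \mathbb E\big[(\chi V)(T,z^\varepsilon(T))\big]\le V(t_0,z_*). \tag{8}$$

*Step 2: The initial growth rate.* Let $\psi$ be $\chi$ or $\chi V$. By (P) and compact support, the integrands in Itô's formula for $\psi(t,z^\varepsilon(t))$ are bounded on $J$, uniformly in $\varepsilon$. Thus, for $t\in J$,

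$$\mathbb E\big[\psi(t,z^\varepsilon(t))\big]=\psi(t_0,z_*)+\int_{t_0}^t\mathbb E\big[\mathscr L_\varepsilon\psi(s,z^\varepsilon(s))\big]\,ds. \tag{9}$$

Taking $\psi=\chi$ gives

$$\mathbb P\big(z^\varepsilon(t)\notin\operatorname{supp}\chi\big)\le1-\mathbb E[\chi(z^\varepsilon(t))]\le C_\chi(t-t_0).$$

This applies to cutoffs with arbitrarily small support. Hence $z^\varepsilon(t)\to z_*$ in probability as $t\downarrow t_0$, uniformly in $\varepsilon$.

For fixed $\varepsilon>0$, the difference-quotient formula and Hypothesis 1(a), (c) show that $g^\varepsilon(s,z)\to g^\varepsilon(t_0,z_*)$ as $s\downarrow t_0$ and $z\to z_*$. The uniform limit $g^0$ inherits this property. Using (P) once more, we have $g^\varepsilon(s,z)\to g^0(t_0,z_*)$ when $\varepsilon\downarrow0$, $s\downarrow t_0$, and $z\to z_*$ jointly. Since $\chi=1$ near $z_*$, bounded convergence gives the joint limit

$$\lim_{\varepsilon\downarrow0,\ s\downarrow t_0}\mathbb E\big[\mathscr L_\varepsilon(\chi V)(s,z^\varepsilon(s))\big]=\mathscr L_0V(t_0,z_*).$$

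Suppose that $\mathscr L_0V(t_0,z_*)>c>0$. By this limit and (9), there is $T\in(t_0,t_0+1]$ such that, for all small $\varepsilon$,

$$\mathbb E\big[(\chi V)(T,z^\varepsilon(T))\big]\ge V(t_0,z_*)+c(T-t_0).$$

This contradicts (8). Hence $\mathscr L_0V(t_0,z_*)\le0$, which proves (b). ∎

## 4 Almost Sure Contraction

### 4.1 Differential Characterization

**Definition 2** ([3]). System (1) is *almost surely contracting* in $\mathsf d_t$ with rate $\lambda$ if, for all $t_0,\xi_1,\xi_2$, with probability one,

$$\mathsf d_t(x_1(t),x_2(t))\le e^{-\lambda(t-t_0)}\,\mathsf d_{t_0}(\xi_1,\xi_2)\quad\text{for all }t\ge t_0.$$

The characterization involves the additional condition (23) of [3]:

$$(\partial_zF^p)\,\sigma_j^0=0\quad\text{for all }j\text{ and all }(t,x,v)\text{ with }v\ne0. \tag{10}$$

**Theorem 3** (cf. [3, Thm. 6]). *Let (1) be strongly complete, assume Hypotheses 1 and 2, and let $\lambda>0$.*

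- *(a) If (5) and (10) hold for some $p>0$, then (1) is almost surely contracting in $\mathsf d_t$ with rate $\lambda$.*
- *(b) Under Hypothesis 3, almost sure contraction in $\mathsf d_t$ with rate $\lambda$ implies (5) and (10) for every $p>0$.*

### 4.2 Proof of Theorem 3

The substitution in remark (ii) does not affect (10), so again let $\lambda=0$. As in [3], the chain rule gives

$$\mathscr L_0F^p=pF^{p-1}\Big(\mathscr L_0F+\frac{p-1}{2F}\sum_{j=1}^m\big((\partial_zF)\sigma_j^0\big)^2\Big). \tag{11}$$

For each $p>0$, conditions (5) and (10) together are therefore equivalent to

$$\mathscr L_0F\le0\quad\text{and}\quad(\partial_zF)\sigma_j^0=0\ \text{ for all }j. \tag{12}$$

#### Sufficiency

By (12), condition (5) holds for every $p\ge1$. We let $p\to\infty$ in (7), after a small change that makes the distance continuous in time.

Let $\mathsf d_t^R\ge\mathsf d_t$ be the distance on $B_R$ defined using only curves in $B_R$. It satisfies the triangle inequality and $\mathsf d_t^R(x,x')\le c_2|x-x'|$ for $t\in J=[t_0,T]$. Moreover, $F_s/F_t\to1$ uniformly on $B_R\times\{v\ne0\}$ as $s\to t$. Hence $\mathsf d_t^R(x,x')$ is jointly continuous on $J\times B_R\times B_R$.

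On $A_R$, the polygons used to prove (7) lie in the convex set $B_R$. So the same proof gives (7) for $\mathsf d_T^R$. Shortening the time interval only enlarges $A_R$, and therefore

$$\big\|1_{A_R}\,\mathsf d_t^R(x_1(t),x_2(t))\big\|_{L^p}\le\ell_{t_0}(\gamma)\qquad(t\in J,\ p\ge1).$$

Let $p\to\infty$ for each rational $t\in J$, and then use continuity in $t$. Almost surely on $A_R$,

$$\mathsf d_t(x_1(t),x_2(t))\le\mathsf d_t^R(x_1(t),x_2(t))\le\ell_{t_0}(\gamma)\quad\text{for all }t\in J.$$

Letting $R$ and $T-t_0$ run through the positive integers, and $\gamma$ through a minimizing sequence, proves (a).

#### Necessity

This deduction from Theorem 2 is the one in [3]. Almost sure contraction implies $L^p$-contraction for every $p\ge1$. By Theorem 2(b), the expression (11) is nonpositive for all such $p$. Taking $p=1$ and $p\to\infty$ gives (12). ∎

## 5 Further Discussions

### 5.1 Comparison with the Original Proof

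The table lists the auxiliary results behind [3, Thms. 4 and 6] and what takes their place here.

| Ingredient of [3] | Replacement |
|---|---|
| Flow of $C^1$-diffeomorphisms and the SDE for its Jacobian (Lemma 1 there, from [4]) | Subtraction of two copies of (1), and Lemma 1(a) |
| Nonvanishing of the variational solution (Lemma 12) | A collapsed chord contributes zero |
| Busemann–Mayer theorem (Lemma 13) | Jensen's inequality in Lemma 1(c) |
| Right-continuity of the Jacobians (Lemma 14) | The same uniform-limit argument, now immediate from (P) |
| Exit probability of order $o(t-t_0)$ via the Burkholder–Davis–Gundy inequality (Lemma 15), used to compare stopped and unstopped processes | The inequality $\chi V\le V$ |

### 5.2 The Role of Strong Completeness

Continuity in the initial condition entered only in the polygon step. The next example shows that the sufficiency statements fail if one assumes only that each individual solution is global. It is Elworthy's example of Brownian motion in the punctured plane ([12]; see [11, Sec. 1]), lifted to the universal cover.

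**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$, put $Z=W^1+iW^2$, and consider

$$dx=e^{-x}\,dZ_t,\qquad F_t(x,v)=e^{-\lambda t}|e^xv|.$$

Hypotheses 1–3 hold. The planar Brownian motion $w(t)=e^\xi+Z_t-Z_{t_0}$ almost surely avoids $0$. Since $(dZ)^2=0$, its continuous logarithm starting at $\xi$ is a global solution.

Here $\sigma_1^0=(e^{-x},-e^{-x}v)$ and $\sigma_2^0=i\sigma_1^0$. The holomorphic function $h(x,v)=e^xv$ has derivative zero along both fields. Its two second-order terms in $\mathscr L_0h$ cancel, so $\mathscr L_0h=0$. By the chain rule, (5) and (10) hold for every $p>0$.

Now take $t_0=0$, $\xi_1=0$, and $\xi_2=2\pi i$, so that $x_2=x_1+2\pi i$ and $e^{x_1}=e^{x_2}=w$. For a curve $\gamma$ from $x_1(t)$ to $x_2(t)$, the number $e^{\lambda t}\ell_t(\gamma)$ is the Euclidean length of $e^\gamma$. This is a loop based at $w(t)$ that winds once around $0$. Such a loop meets the ray opposite to $w(t)$, so its length is at least $2|w(t)|$. Loops that run radially to a small circle about $0$, around it, and back approach this bound. Hence

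$$e^{\lambda t}\,\mathbb E\big[\mathsf d_t(x_1(t),x_2(t))\big]=2\,\mathbb E|w(t)|\longrightarrow\infty\quad(t\to\infty).$$

The system is thus neither $L^p$-contracting for any $p\ge1$ nor almost surely contracting in $\mathsf d_t$ with rate $\lambda$.

## 6 Conclusion

For strongly complete SDEs under Hypotheses 1 and 2, we derived the contraction criteria of Koo, Lee, and Shim from Itô's formula for pairs of trajectories, including their necessity for convex Finsler structures. The only linearization takes place in the deterministic coefficients. As a result, the proof needs no differentiable flow, no variational solution, and no Hölder condition on the Jacobians.

## Appendix: Technical Lemma

For completeness, we prove the standard form of pathwise uniqueness used in Section 3.2.

**Lemma 4.** *Under Hypothesis 1(a), almost surely, two global solutions of (1) that meet coincide from then on.*

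*Proof.* Let $v=x_2-x_1$, and let $\theta$ be its first zero. For $R>\max(|\xi_1|,|\xi_2|)$, let $\tau$ be the first time that $|x_1|$ or $|x_2|$ reaches $R$. The bounded continuous process

$$u(t)=v(t\wedge\tau)-v(t\wedge\tau\wedge\theta)=\int_{t_0}^t1_{\{\theta<s\le\tau\}}\,dv(s)$$

equals $v(t)$ when $\theta<t\le\tau$. The local Lipschitz bound on the coefficients and the Itô isometry give $\mathbb E|u(t)|^2\le C\int_{t_0}^t\mathbb E|u(s)|^2ds$ on each bounded time interval. By Gronwall's inequality, $u=0$. Now let $R\to\infty$. ∎
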